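# Rates of Superlinear Convergence for Sparse Quasi-Newton Updates with Positive Definite Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract** Yamashita's MCQN method follows each quasi-Newton update with a maximum determinant matrix completion. Dai and Yamashita proved its local superlinear convergence, without a rate, for Broyden parameters in $[0,1]$. We work in the same setting: unit steps, a Hessian that is Lipschitz continuous at a nondegenerate minimizer, and starting data near the minimizer and its inverse Hessian. We prove Q-superlinear convergence for all bounded real parameters and for unbounded ones under a growth condition of optimal order. The relative error after $k$ steps is at most $(C\delta/\sqrt k)^k$, where $\delta$ measures the starting error and $C$ is an absolute constant. For chordal sparsity graphs and prescribed bounded parameters, we then show that the graph alone decides whether the order $\exp(-\Theta(k\ln k))$ is attained. Let $p$ be the largest diameter of a connected component. If $p\le1$, the error is eventually at most $\exp(-ck^{1+1/n}/n)$ in dimension $n$. If $p\ge2$, every objective function as above has arbitrarily good starting data for which the error is $k^{-(p/(2p-2)+o(1))k}$.

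**Keywords** Quasi-Newton method · Sparsity · Positive definite matrix completion · Broyden's family · Rate of convergence

## 1 Introduction

We study the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

where the gradient of $f$ can be evaluated and the Hessian is sparse. Let $F$ be a symmetric set of index pairs that contains the diagonal and the positions of the nonzero Hessian entries. Let $\mathcal S_F$ be the space of symmetric matrices that vanish outside $F$. The *graph of $F$* has vertices $1,\dots,n$, and its edges are the off-diagonal pairs in $F$.

Write $g_k=\nabla f(x_k)$. Given a positive definite approximation $H_k$ of the inverse Hessian, a quasi-Newton method with unit steps sets

$$x_{k+1}=x_k-H_kg_k. \tag{1.2}$$

With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, Broyden's family of updates is

$$H^B_{k+1}=H_k-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}+\frac{s_ks_k^T}{s_k^Ty_k}+\phi_kv_kv_k^T,\qquad
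v_k=\sqrt{y_k^TH_ky_k}\left(\frac{s_k}{s_k^Ty_k}-\frac{H_ky_k}{y_k^TH_ky_k}\right). \tag{1.3}$$

Its convex part, $0\le\phi_k\le1$, runs from DFP to BFGS.

These matrices are dense in general. Toint [18] and Fletcher [7] constructed sparse Hessian approximations that keep the secant equation. Yamashita [20] relaxed that equation and proposed the MCQN update

$$H_{k+1}=\mathrm{MD}(H^B_{k+1}),\qquad \mathrm{MD}(A)=\arg\max\{\det H:\ H\succ0,\ H_{ij}=A_{ij}\text{ for }(i,j)\in F\}. \tag{1.4}$$

The completion has a closed form when the graph is chordal. Yamashita proved local superlinear convergence for $\phi_k\equiv0$. Dai and Yamashita [6, Theorems 3.2 and 3.3] extended this to $\phi_k\in[0,1]$, using a Lipschitz continuous Hessian. In their experiments, values such as $\phi_k=4$ and $5$ did markedly better than BFGS, and they pointed out that their proof does not cover $\phi_k>1$. To our knowledge, no upper or lower bound on the superlinear rate of MCQN has been published.

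More is known when there is no completion. Stachurski [17] proved local superlinear convergence for bounded parameters, and Byrd, Liu and Nocedal [3] studied the family beyond BFGS with line searches. Bounds of the form $(C/k)^{k/2}$ go back to Broyden's analysis of his rank-one method on linear systems [2]. Rodomanov and Nesterov [14, 15] and Jin and Mokhtari [9] established such bounds for the convex family. In the opposite direction, Yuan [21] and Liu, Li and Wen [10] constructed special objective functions on which exact line searches give a Q-order close to one or equal to one.

In this paper we strengthen the theorem of Dai and Yamashita and determine how far the resulting rate can be improved. Sect. 2 collects properties of the update. In Sect. 3 we replace $[0,1]$ by a parameter range that contains any fixed bounded interval and grows without bound along the run. For this range we prove a local error bound $(C\delta/\sqrt k)^k$, with $C$ independent of $n$, $F$ and $f$.

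Sect. 4 treats the worst case for a fixed problem with a Lipschitz continuous Hessian and bounded parameters. For block diagonal patterns, convergence is faster than $k^{-ak}$ for every $a$. For every other chordal pattern and every objective function, including quadratic ones, the worst local error is $k^{-\Theta(k)}$. For example, for tridiagonal patterns with $n\ge3$, the coefficient of $k$ in the exponent lies between $\frac12$ and $\frac12+\frac1{2(n-2)}$. The last section discusses what remains open.

## 2 Properties of the Update

We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\rm Fr}$ for the Frobenius inner product and norm. Let $\Pi$ be the orthogonal projection onto $\mathcal S_F$, and let $B_k=H_k^{-1}$.

By Grone, Johnson, Sá and Wolkowicz [8], for any pattern $F$ and any $A\succ0$, the matrix $H=\mathrm{MD}(A)$ exists and is the only positive definite matrix with

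$$\Pi H=\Pi A,\qquad H^{-1}\in\mathcal S_F. \tag{2.1}$$

It is convenient to express (1.3) through the residual $H_ky_k-s_k$, which equals $H_kg_{k+1}$ by (1.2). Define

$$\Delta(s,y,r,\phi)=-\frac{rs^T+sr^T}{s^Ty}+\frac{r^Ty}{(s^Ty)^2}ss^T+(\phi-1)vv^T,\qquad v=\frac{(r^Ty/s^Ty)s-r}{\sqrt{s^Ty+r^Ty}}. \tag{2.2}$$

Substitution in (1.3) gives $H^B_{k+1}=H_k+\Delta(s_k,y_k,H_kg_{k+1},\phi_k)$, with $v=v_k$. The matrix (2.2) is unchanged when $s,y,r$ are multiplied by a common nonzero number. We also need the computable quantity

$$\mu_k=\frac{(s_k^TB_ks_k)(y_k^TH_ky_k)}{(s_k^Ty_k)^2}=1+v_k^TB_kv_k. \tag{2.3}$$

Let $x_*$ be a minimizer whose Hessian $G_*\in\mathcal S_F$ is positive definite. Introduce the scaled variables

$$\tilde x=G_*^{1/2}(x-x_*),\qquad \tilde g=G_*^{-1/2}g,\qquad \tilde H=G_*^{1/2}HG_*^{1/2}. \tag{2.4}$$

Relations (1.2), (1.3), (2.2) and (2.3) keep their form in these variables. The completion does not. However, with $\mathcal L=G_*^{-1/2}\mathcal S_FG_*^{-1/2}$, relation (2.1) gives

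$$I\in\mathcal L,\qquad \tilde H_{k+1}^{-1}\in\mathcal L,\qquad \tilde H_{k+1}-\tilde H^B_{k+1}\perp\mathcal L. \tag{2.5}$$

We measure the matrix error by the function $\Psi(H)=\operatorname{tr}H-\ln\det H-n$ of Byrd and Nocedal [4]. A comparison of eigenvalues shows that $\Psi(H)\le0.09$ implies $\|H-I\|\le\frac12$, and that

$$\Psi(H)=\left(\tfrac12+O(\|H-I\|)\right)\|H-I\|_{\rm Fr}^2\quad\text{if }\|H-I\|\le\tfrac12, \tag{2.6}$$

with an absolute implied constant. Part (i) of the next lemma is due to Dai and Yamashita [6, (2.9)].

**Lemma 2.1** *Let $H_k$ and $H^B_{k+1}$ be positive definite.*

(i) $\Psi(\tilde H_{k+1})\le\Psi(\tilde H^B_{k+1})$.

(ii) *If $B_k\in\mathcal S_F$, then*
$$\|\tilde H_{k+1}-\tilde H_k\|_{\rm Fr}\le\operatorname{cond}(\tilde H_k)\operatorname{cond}(\tilde H_{k+1})\,\|\tilde H^B_{k+1}-\tilde H_k\|_{\rm Fr}.$$

*Proof* The completion preserves the scaled trace by (2.5), and it does not decrease the determinant. This proves (i).

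Let $X=\tilde H_{k+1}-\tilde H_k$. Then $\tilde H_k^{-1}X\tilde H_{k+1}^{-1}=\tilde H_k^{-1}-\tilde H_{k+1}^{-1}\in\mathcal L$, so (2.5) yields

$$\|\tilde H_k^{-1/2}X\tilde H_{k+1}^{-1/2}\|_{\rm Fr}^2=\langle X,\tilde H_k^{-1}X\tilde H_{k+1}^{-1}\rangle=\langle\tilde H^B_{k+1}-\tilde H_k,\ \tilde H_k^{-1}X\tilde H_{k+1}^{-1}\rangle .$$

The Cauchy–Schwarz inequality now gives (ii). □

## 3 Local Convergence with an Explicit Superlinear Rate

The pattern $F$ is arbitrary in this section. We write $\|x\|_*=\|G_*^{1/2}x\|$ and $H_*=G_*^{-1}$.

**Assumption 3.1**

(i) We have $\nabla f(x_*)=0$, and $G_*=\nabla^2f(x_*)$ is positive definite and lies in $\mathcal S_F$. The function $f$ is twice continuously differentiable on a ball $\mathcal B=\{x:\|x-x_*\|_*\le\bar t\}$ with $\bar t>0$.

(ii) For $t\le\bar t$, the sum $\Omega(t)^2=\sum_{j\ge0}\omega(2^{-j}t)^2$ is finite, where
$$\omega(t)=\max_{\|x-x_*\|_*\le t}\|G_*^{-1/2}\nabla^2f(x)G_*^{-1/2}-I\|.$$

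Part (ii) is a square-Dini condition; one also appears in [1] for a different secant scheme. It implies that $\Omega(t)\to0$ as $t\to0$. It holds, with $\Omega(t)\le2Lt$, under the Lipschitz condition

$$\omega(t)\le Lt. \tag{3.1}$$

The parameters may be chosen in any way, also adaptively, subject to

$$|\phi_k|\le\Phi+\frac1{20\sqrt{\mu_k-1}}, \tag{3.2}$$

where $\Phi\ge1$ is a constant. If $\mu_k=1$, then $v_k=0$ and $\phi_k$ is irrelevant. For $x_0\in\mathcal B$ and $H_0\succ0$, put

$$E_k=\tilde H_k-I,\quad \omega_k=\omega(\|x_k-x_*\|_*),\quad q_k=\frac{\|x_{k+1}-x_*\|_*}{\|x_k-x_*\|_*},\quad \delta^2=\|E_0\|_{\rm Fr}^2+\Omega(\|x_0-x_*\|_*)^2. \tag{3.3}$$

If $x_k=x_*$, the method stops, and we set $x_j=x_*$ and $q_j=0$ for $j\ge k$.

In the proofs of Lemma 3.2 and Theorems 3.3 and 4.1 we use the variables (2.4) and omit the tildes, so that $x_*=0$ and $G_*=I$. In those proofs $O(\cdot)$ hides absolute constants and, for matrices, refers to the Frobenius norm.

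Outside the convex family, the term $\phi_kv_kv_k^T$ can increase $\Psi$. The following lemma bounds this increase by the error ratios of the current step and the next one.

**Lemma 3.2** *There are absolute constants $\varepsilon_0,C_0>0$ with the following property. Suppose that Assumption 3.1 and (3.2) hold, that $x_k\in\mathcal B\setminus\{x_*\}$, and that $\max\{\|E_k\|_{\rm Fr},\omega_k\}\le\varepsilon\le\varepsilon_0/\Phi$. Then $s_k^Ty_k>0$, $H^B_{k+1}\succ0$, $q_k\le3\varepsilon\le\frac12$ and $\|E_{k+1}\|_{\rm Fr}=O(\varepsilon)$. If also $B_k\in\mathcal S_F$, then*

$$\Psi(\tilde H_{k+1})\le\Psi(\tilde H_k)-\tfrac15q_k^2+\tfrac1{30}q_{k+1}^2+C_0\omega_k^2. \tag{3.4}$$

*Proof* We have $\|g_k-x_k\|\le\omega_k\|x_k\|$ and $x_{k+1}=-E_kx_k-H_k(g_k-x_k)$. Hence

$$q_k\le\|E_k\|+2\omega_k\le3\varepsilon. \tag{3.5}$$

It follows that $\|y_k-s_k\|\le\omega_k\|s_k\|$ and $s_k^Ty_k>0$. Put

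$$u=\frac{y_k}{\|y_k\|},\quad r=\frac{H_kg_{k+1}}{\|y_k\|},\quad \theta=\|r\|,\quad \hat s=\frac{\|y_k\|s_k}{s_k^Ty_k},\quad \Delta^0=-ru^T-ur^T+(u^Tr)uu^T.$$

Then

$$\theta=(1+O(\varepsilon))q_k,\quad \hat s=u+O(\omega_k),\quad E_ku=r+O(\omega_k),\quad \|\Delta^0\|_{\rm Fr}^2=2\theta^2-(u^Tr)^2\ge\theta^2. \tag{3.6}$$

For every symmetric $Y$,

$$\langle Y,\Delta^0\rangle=-2r^TYu+(u^Tr)u^TYu\le-\|\Delta^0\|_{\rm Fr}^2+3\theta\|Yu-r\|. \tag{3.7}$$

By (2.2), the correction $\Delta=H^B_{k+1}-H_k$ satisfies

$$\Delta=\Delta^0+(\phi_k-1)v_kv_k^T+O(\omega_k\theta),\qquad v_k=\frac{(u^Tr)\hat s-r}{\sqrt{u^TH_ku}}. \tag{3.8}$$

In particular $\|v_k\|\le(1+O(\varepsilon))\theta$. By (2.3) and (3.2), $|\phi_k-1|\|v_k\|\le0.05+O(\Phi\varepsilon)$. Thus, for small $\varepsilon_0$,

$$|\phi_k-1|\|v_k\|\le0.055,\qquad \|\Delta-\Delta^0\|_{\rm Fr}\le0.06\,\theta,\qquad \|\Delta\|_{\rm Fr}\le1.48\,\theta. \tag{3.9}$$

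Therefore $H^B_{k+1}=I+O(\varepsilon)$ is positive definite. Lemma 2.1(i) and (2.6) give $\|E_{k+1}\|_{\rm Fr}=O(\varepsilon)$.

Assume now the sparsity of $B_k$. Lemma 2.1(ii) gives $\|E_{k+1}-E_k\|\le1.5\,\theta$. Moreover,

$$E_kr=\frac{H_kE_kg_{k+1}}{\|y_k\|},\qquad E_{k+1}g_{k+1}=(x_{k+1}-g_{k+1})-x_{k+2}.$$

Consequently,

$$\|E_kr\|\le(1+O(\varepsilon))\,\theta\,(q_{k+1}+1.5\,\theta+\omega_k). \tag{3.10}$$

Since $\|E_k\hat s\|\le\theta+O(\omega_k)$, relations (3.8)–(3.10) imply

$$|(\phi_k-1)v_k^TB_kE_kv_k|\le0.06\,\theta(q_{k+1}+2.5\,\theta)+O(\omega_k\theta)\le0.03\,q_{k+1}^2+0.18\,\theta^2+O(\omega_k\theta). \tag{3.11}$$

As $I-B_k=B_kE_k$, we have the identity

$$\Psi(H_k+\Delta)-\Psi(H_k)=\langle B_kE_k,\Delta\rangle+\Psi(I+B_k^{1/2}\Delta B_k^{1/2}).$$

By (2.6) and (3.9), the last term is at most $\frac12\|\Delta^0\|_{\rm Fr}^2+0.09\,\theta^2+O(\varepsilon\theta^2)$. For the inner product we use (3.8), (3.11), and (3.7) with $Y=B_kE_k$, for which $Yu-r=O(\varepsilon\theta+\omega_k)$. Altogether,

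$$\Psi(H^B_{k+1})-\Psi(H_k)\le-0.23\,\theta^2+0.03\,q_{k+1}^2+O(\varepsilon\theta^2+\omega_k\theta).$$

Lemma 2.1(i), (3.6) and Young's inequality give (3.4). □

We can now prove the convergence theorem.

**Theorem 3.3** *There are absolute constants $\delta_0,C>0$ with the following property. Suppose that Assumption 3.1 holds, that the parameters satisfy (3.2), and that $\Phi\delta\le\delta_0$. Then the method (1.2)–(1.4) is well defined, $\|E_k\|_{\rm Fr}\le C\delta$ for all $k$, and*

$$\sum_{k\ge0}q_k^2\le C^2\delta^2. \tag{3.12}$$

*Hence $x_k\to x_*$ Q-superlinearly, and*

$$\|x_k-x_*\|_*\le\left(\frac{C\delta}{\sqrt k}\right)^k\|x_0-x_*\|_*\quad\text{for all }k\ge1. \tag{3.13}$$

*Moreover, $\sum_k\|(H_k-H_*)y_k\|^2/\|y_k\|^2<\infty$.*

*Proof* Suppose first that $H_0$ has a sparse inverse. Let $\varepsilon=2\sqrt{C_0+1}\,\delta$, and take $\delta_0$ so small that $\Phi\varepsilon\le\varepsilon_0$. We show by induction that $\|E_k\|_{\rm Fr}\le\varepsilon$ and $\|x_k\|\le2^{-k}\|x_0\|$. Both hold for $k=0$. The second bound implies $\omega_k\le\omega(2^{-k}\|x_0\|)\le\delta$.

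Assume the bounds for $k\le K$. Lemma 3.2 gives $q_K\le\frac12$ and $\|E_{K+1}\|_{\rm Fr}=O(\varepsilon)$. By (2.6) and the first inequality in (3.5),

$$\|E_{K+1}\|_{\rm Fr}^2\le3\Psi(H_{K+1}),\qquad q_{K+1}^2\le6\Psi(H_{K+1})+8\omega_{K+1}^2.$$

Summing (3.4) over $k\le K$ and using $\Psi(H_0)\le\|E_0\|_{\rm Fr}^2$, we obtain

$$\tfrac45\Psi(H_{K+1})+\tfrac16\sum_{k=0}^Kq_k^2\le(C_0+1)\delta^2.$$

Thus $\|E_{K+1}\|_{\rm Fr}^2\le\frac{15}4(C_0+1)\delta^2\le\varepsilon^2$. This closes the induction and proves (3.12).

For a general $H_0$, the first part of Lemma 3.2 gives $q_0\le3\delta$ and $\|E_1\|_{\rm Fr}=O(\delta)$. The matrix $H_1$ has a sparse inverse, so the argument applies from $k=1$ with different absolute constants.

The inequality of arithmetic and geometric means, applied to $q_0^2,\dots,q_{k-1}^2$ as in [9, 15], gives (3.13). The last assertion follows from $\|E_ky_k\|/\|y_k\|=O(q_k+\omega_k)$, which is contained in (3.6). □

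Along a nonterminating run we have $\mu_k-1=O(q_k^2)\to0$, so the interval allowed by (3.2) grows without bound. The next example shows that the order of this growth is optimal.

**Example 3.4** Let $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$, with the full pattern. Take $H_0=\operatorname{diag}(a^2,1)$ with $0<a\ne1$, and take $x_0\neq0$ parallel to $(1,a)^T$. Then $s_0=y_0$ is parallel to $(a,1)^T$ and $x_1$ is parallel to $(1,0)^T$. Furthermore,

$$\gamma:=\frac{y_0^TH_0y_0}{s_0^Ty_0}=\frac{a^4+1}{a^2+1},\qquad \mu_0-1=\left(\frac{a^2-1}{a^2+1}\right)^2.$$

Choose $\phi_0=(\gamma-1)/(\mu_0-1)$. By the determinant formula [6, (2.5)],
$$\det H_1=\det H_0\,[1+\phi_0(\mu_0-1)]/\gamma=a^2.$$
Since $H_1s_0=s_0$, the matrix $H_1$ has the eigenvalues $a^2$ and $1$, with eigenvectors $(1,-a)^T$ and $(a,1)^T$. In the normalized eigenbasis, $x_1$ is again parallel to $(1,a)^T$.

The configuration therefore repeats, with $q_k\equiv|1-a^2|/\sqrt{1+a^2}$ and $|\phi_k|\sqrt{\mu_k-1}\equiv a^2$. For $a$ near $1$, the convergence is only linear and $\delta=|1-a^2|$ is arbitrarily small. Letting $a\uparrow1$, we see that Theorem 3.3 becomes false if the factor $\frac1{20}$ in (3.2) is replaced by $1$.

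If the dimension may grow with $k$, the classical tridiagonal argument [13, Sect. 2.1] shows that (3.13) is sharp up to the value of $C$.

**Example 3.5** Let $n=k+1$, let $F$ be tridiagonal, and let $T$ be the adjacency matrix of its graph. For small $\delta$, put $G_*=I-\beta T$ with $\beta=\delta/\sqrt{2k}$. Take $f(x)=\frac12x^TG_*x$, $H_0=I$ and $x_0=G_*^{-1}e_1$, where $e_i$ denotes the $i$th unit vector.

By (2.1) and induction, $x_j-x_0$ is supported on the first $j$ coordinates, and $H_j-I$ is supported on the leading block of order $j+1$. The last coordinate of $x_k$ is therefore $(G_*^{-1})_{n1}$, which is at least $\beta^k$ by the Neumann series. Hence $\|x_k\|_*\ge\frac12(\delta/\sqrt{2k})^k\|x_0\|_*$.

## 4 Worst-Case Studies

Example 3.5 concerns only the first $n-1$ steps. We now fix the problem and let $k\to\infty$. We begin with block diagonal patterns, that is, with graphs that are disjoint unions of cliques.

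**Theorem 4.1** *Suppose that the graph of $F$ is a disjoint union of cliques, that Assumption 3.1 and (3.1) hold, and that $|\phi_k|\le\Phi$. If the absolute constant $\delta_0$ is small enough and $\Phi\delta\le\delta_0$, then*

$$\|x_k-x_*\|_*\le\exp\left(-\frac cn\,k^{1+1/n}\right)$$

*for all sufficiently large $k$, where $c>0$ is an absolute constant.*

*Proof* We may assume that the run does not terminate. By Theorem 3.3, the notation and estimates in the proof of Lemma 3.2 apply at each step $k\ge1$, with $\varepsilon=O(\delta)$. Since $G_*^{1/2}$ is block diagonal, $\mathcal L=\mathcal S_F$. Relations (2.5) and (3.8) then give

$$E_{k+1}=\Pi(E_k+\Delta),\qquad \Delta=\Delta^0+O(\Phi\theta^2+\omega_k\theta).$$

For $1\le i\le n+1$, let $d_i(k)$ be the Frobenius distance from $E_k$ to the matrices of rank less than $i$. Put $d_0(k)=\infty$ and $\eta=1/(200\sqrt n)$. We claim that, for an absolute constant $C_1\ge1$,

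$$\max\{q_k,q_{k+1},\omega_k\}\le2\eta\,d_{i-1}(k)\ \Longrightarrow\ d_i(k+1)^2\le d_i(k)^2-\tfrac12q_k^2+C_1\omega_k^2. \tag{4.1}$$

Choose an orthonormal eigenbasis of $E_k$ in which each vector is supported on one block. Let $U$ be the orthogonal projector onto the span of the $i-1$ basis vectors whose eigenvalues have the largest moduli, and let $Y=(I-U)E_k$. Then $\|Y\|_{\rm Fr}=d_i(k)$. Since $UE_k\in\mathcal S_F$,

$$d_i(k+1)\le\|E_{k+1}-UE_k\|_{\rm Fr}\le\|Y+\Delta\|_{\rm Fr}.$$

We have $Yu-r=-Ur+O(\omega_k)$, so (3.6) and (3.7) give

$$d_i(k+1)^2\le d_i(k)^2-\theta^2+6\theta\|Ur\|+O(\Phi\varepsilon\theta^2+\omega_k\theta).$$

For $i=1$ we have $U=0$. For $i>1$, the selected eigenvalues have modulus at least $d_{i-1}(k)/\sqrt n$. Hence (3.10) and the premise of (4.1) yield

$$\|Ur\|\le\frac{\sqrt n\,\|E_kr\|}{d_{i-1}(k)}\le8\eta\sqrt n\,\theta=\frac\theta{25}.$$

This proves (4.1).

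We now use (4.1) to count the steps at which $q_k$ is not very small. Put

$$D_i(k)=d_i(k)^2+C_1\sum_{l\ge k}\omega_l^2,\qquad \beta=1-\tfrac12\eta^2,\qquad M=\lfloor K^{1/n}/8\rfloor.$$

By (3.1) and Theorem 3.3, for all large $K$ we have $C_1\sum_{l\ge K}\omega_l^2\le\eta^2\beta^M$, and $D_1(k)\le1$ for $k\ge K$. For such $k$, let $N_i(k)$ be the largest integer $l\in[0,M]$ with $D_i(k)\le\beta^l$. Then $N_1(k)\le\dots\le N_{n+1}(k)=M$.

Define the *level* $i(k)$ of step $k$ as the least $i$ such that

$$N_i(k)=M\quad\text{or}\quad\max\{q_k,q_{k+1}\}^2\ge\eta^2D_i(k).$$

If $1<i\le i(k)$, then $D_{i-1}(k)>\beta^M$. This gives $D_{i-1}(k)\le4d_{i-1}(k)^2$ and $\omega_k^2\le\eta^2D_{i-1}(k)$, so the premise of (4.1) holds. It holds trivially for $i=1$. Thus

$$D_i(k+1)\le D_i(k)-\tfrac12q_k^2\quad\text{for all }i\le i(k). \tag{4.2}$$

Call step $k$ *idle* if $N_{i(k)}(k)=M$. By (4.2), an idle step has $q_k^2\le2\beta^M$ and decreases none of the $N_i$. Call step $k$ *productive* if $N_{i(k)}(k+1)>N_{i(k)}(k)$. A non-idle step with $q_k^2\ge\eta^2D_{i(k)}(k)$ is productive, again by (4.2).

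Suppose that step $k$, of level $i$, is neither idle nor productive. Then

$$q_{k+1}^2\ge\eta^2D_i(k)\ge\eta^2D_i(k+1),\qquad N_i(k+1)=N_i(k)<M.$$

So step $k+1$ is not idle, its level is at most $i$, and it is productive if its level equals $i$.

The non-idle steps therefore split into groups of at most $n+1$ consecutive steps, each with nonincreasing levels and a productive last step. By (4.2), each group strictly increases the vector $(N_1,\dots,N_n)$ in the lexicographic order. For large $K$, the number of non-idle steps is thus at most

$$(n+1)(M+1)^n\le(n+1)4^{-n}K\le K/2.$$

At least $K/2$ of the steps $K,\dots,2K-1$ are idle, and $q_k\le1$ at all steps. Hence $\|x_{2K}\|\le(2\beta^M)^{K/4}\|x_0\|$, and the assertion follows. □

We turn to the other patterns. A vertex is *simplicial* if its neighbours form a clique. The slow runs constructed below alternate between two directions, each close to the coordinate axis of a simplicial vertex. The two vertices are not adjacent, so the main entry of the quasi-Newton correction lies outside $F$ and the completion discards it.

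**Theorem 4.2** *Suppose that Assumption 3.1 and (3.1) hold, and that the graph of $F$ has two simplicial vertices at a finite distance $p\ge2$. Let $\{\phi_k\}$ be any bounded real sequence. Then every neighbourhood of $(x_*,H_*)$ contains a pair $(x_0,H_0)$, with $H_0^{-1}\in\mathcal S_F$, for which the method (1.2)–(1.4) is well defined, does not terminate, and satisfies*

$$\lim_{k\to\infty}k^{p/(2p-2)}q_k\in(0,\infty). \tag{4.3}$$

*Proof* We work in the original variables and write $G=G_*$. Number the two vertices $1$ and $2$, and let $J=\{3,\dots,n\}$. By (2.1), the method is invariant under diagonal scaling. We may therefore assume that $x_*=0$ and $G_{11}=G_{22}=1$. Note that $G_{12}=0$.

Fix an arbitrarily small $\tau>0$, and put

$$A_\circ=\tau\sum_{l\in J}e_le_l^T,\qquad H_\circ=(G+A_\circ)^{-1}.$$

We construct a run with $B_k-G\to A_\circ$ by a fixed point argument of Lyapunov–Perron type. Implied constants may now depend on $f$, $F$, $\tau$ and $\sup_k|\phi_k|$, but on nothing else.

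*Step 1: local coordinates.* For $A\in\mathcal S_F$ near $A_\circ$, let $w_1,w_2$ be the vectors with $w_l-e_l$ supported on $J$ and $(Aw_l)_J=0$. Put $S_{ll'}=w_l^TAw_{l'}$ for $l,l'\in\{1,2\}$, and $\sigma=S_{12}$. Thus $S$ is the Schur complement of $A_{JJ}$. These functions of $A$ are analytic, and $w_l(A_\circ)=e_l$. Since $dS_{ll'}=w_l^T(dA)w_{l'}$, the Frobenius gradient of $\sigma$ on $\mathcal S_F$ satisfies

$$2\nabla\sigma=\Pi(w_1w_2^T+w_2w_1^T). \tag{4.4}$$

Expand $\sigma(A_\circ+Y)=-Y_{1J}(\tau I+Y_{JJ})^{-1}Y_{J2}$ in a Neumann series. The terms of degree less than $p$ vanish, because no shorter path joins the vertices $1$ and $2$. With $P(Y)=(-\tau)^{1-p}Y_{1J}Y_{JJ}^{p-2}Y_{J2}$, we get

$$\sigma(A_\circ+Y)=P(Y)+O(\|Y\|^{p+1}),\qquad\nabla\sigma(A_\circ+Y)=\nabla P(Y)+O(\|Y\|^p). \tag{4.5}$$

The operator $\mathcal MY=\Pi(H_\circ YH_\circ)$ is self-adjoint and positive definite on $\mathcal S_F$. Let $\langle Y,Y'\rangle_\circ=\langle Y,\mathcal MY'\rangle$. Because the two vertices are simplicial, the matrices $T_l=Ge_le_l^TG$, $l=1,2$, lie in $\mathcal S_F$. From $H_\circ Ge_l=e_l$ we obtain

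$$\mathcal MT_l=e_le_l^T. \tag{4.6}$$

Hence $T_1,T_2$ are orthonormal for $\langle\cdot,\cdot\rangle_\circ$. In this inner product, $\mathcal RY=Y-Y_{11}T_1-Y_{22}T_2$ is the orthogonal projection onto $\mathcal V=\{Y\in\mathcal S_F:Y_{11}=Y_{22}=0\}$. The map

$$A\mapsto(\mathcal R(A-A_\circ),\ S_{11},\ S_{22}) \tag{4.7}$$

has the invertible derivative $Y\mapsto(\mathcal RY,Y_{11},Y_{22})$ at $A_\circ$. It is therefore an analytic coordinate system near $A_\circ$.

Equip $\mathcal V$ with $\langle\cdot,\cdot\rangle_\circ$, and let $h$ be the restriction of $P^2$ to $\mathcal V$. Its gradient is $\operatorname{grad}h=2P\,\mathcal R\mathcal M^{-1}\nabla P$. The form $h$ has degree $2p$, and it is positive at the adjacency matrix of a shortest path from $1$ to $2$.

Let $\xi_*$ maximize $h$ on the unit sphere of $\mathcal V$. Put $\chi=2p\,h(\xi_*)>0$, and let $\mathcal V'$ be the orthogonal complement of $\xi_*$ in $\mathcal V$. The optimality conditions and Euler's identity show that $\operatorname{grad}h(\xi_*)=\chi\xi_*$, and that the Hessian of $h$ at $\xi_*$ restricts to a self-adjoint operator $\Lambda\preceq\chi I$ on $\mathcal V'$. By homogeneity, for small $\rho>0$ and $\zeta\in\mathcal V'$ with $\zeta=O(\rho^{3/2})$,

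$$\operatorname{grad}h(\rho\xi_*+\zeta)=\chi\rho^{2p-1}\xi_*+\rho^{2p-2}\Lambda\zeta+O(\rho^{2p}). \tag{4.8}$$

*Step 2: trial sequences.* On $\mathbb R^2$ we use the norm $|(a,t)|=(a^2+at+2t^2)^{1/2}$. Let $\mathcal Z$ be the set of sequences $(\chi_k,\pi_k,\ell_k,\nu_k,a_k,t_k,b_k)_{k\ge0}$ in which $\pi_k\in\mathcal V'$, the vector $\nu_k\in\mathbb R^n$ is supported on $J$, the other entries are real, and

$$|\chi_k-\chi|\le\frac\chi6,\quad\|\pi_k\|_\circ\le1,\quad|\ell_k|\le1,\quad\|\nu_k\|\le1,\quad|(a_k,t_k)|\le1,\quad|b_k|\le\frac14.$$

This set is convex, and it is compact in the product topology.

Fix a small $\rho_0>0$. To each element of $\mathcal Z$ we attach a sequence $(x_k,H_k)$ as follows. First let

$$\rho_{k+1}=\rho_k-\chi_k\rho_k^{2p-1}. \tag{4.9}$$

Then $\rho_{k+1}^{2-2p}-\rho_k^{2-2p}=(2p-2)\chi_k+O(\rho_k^{2p-2})$, so $\rho_k\downarrow0$ uniformly on $\mathcal Z$. With $Q_l=(I-\rho_l^{2p-2}\Lambda)^{-1}$, put

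$$\zeta_k=-\sum_{l\ge k}\rho_l^{2p-1/2}Q_k\cdots Q_l\,\pi_l.$$

Since $\frac54\cdot\frac56>1$, for small $\rho_0$ the operator norm of $Q_l$ is at most $(1-\chi\rho_l^{2p-2})^{-1}\le(\rho_l/\rho_{l+1})^{5/4}$. The $l$th term of the series is therefore

$$O(\rho_k^{5/4}\rho_l^{2p-7/4})=O\big(\rho_k^{5/4}(\rho_l^{1/4}-\rho_{l+1}^{1/4})\big).$$

Thus the series converges uniformly on $\mathcal Z$, and

$$\zeta_k=O(\rho_k^{3/2}),\qquad\zeta_{k+1}=\zeta_k-\rho_k^{2p-2}\Lambda\zeta_k+\rho_k^{2p-1/2}\pi_k. \tag{4.10}$$

Set $\xi_k=\rho_k\xi_*+\zeta_k$, $m_k=\rho_k^{p-5/4}$ and $\bar\sigma_k=P(\xi_*)\rho_k^p$. Let $(i,j)=(1,2)$ for even $k$ and $(i,j)=(2,1)$ for odd $k$. Using the coordinates (4.7), define $A_k$ by

$$\mathcal R(A_k-A_\circ)=\xi_k,\qquad S_{ii}(A_k)=\bar\sigma_km_ka_k,\qquad S_{jj}(A_k)=\bar\sigma_km_kb_k. \tag{4.11}$$

Finally, let

$$u_k=w_i(A_k)+m_kt_kw_j(A_k)+\rho_km_k\nu_k,\qquad\lambda_k=\sigma(A_k)(1+\rho_k^{3/4}\ell_k),$$

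$$\gamma_0=\rho_0^{3p},\qquad\gamma_{k+1}=\lambda_k\gamma_k,\qquad x_k=\gamma_ku_k,\qquad B_k=H_k^{-1}=G+A_k.$$

All these quantities are continuous on $\mathcal Z$. We have $A_k=A_\circ+\xi_k+O(\rho_k^2)$, so (4.5) gives

$$\sigma(A_k)=P(\xi_k)(1+O(\rho_k))=\bar\sigma_k(1+O(\rho_k^{1/2})),\qquad\nabla\sigma(A_k)=\nabla P(\xi_k)+O(\rho_k^p). \tag{4.12}$$

In particular, $0<|\gamma_k|\le\rho_k^{3p}$ when $\rho_0$ is small. We define $g_k,s_k,y_k$ from the points $x_k$ as usual.

*Step 3: the defect in the step equation.* Fix $k$. We drop the index $k$, mark the index $k+1$ by a prime, and evaluate $w_l$, $S$ and $\sigma$ at $A=A_k$. We repeatedly use

$$\rho^{p-1}=\rho^{1/4}m,\qquad\rho^p=\rho^{1/4}\cdot\rho m,\qquad m^2\le\rho^{3/2}.$$

By (4.9)–(4.11), $A'-A=O(\rho^pm)$ and $\rho'/\rho=1+O(\rho^2)$. Hence

$$u=w_i+mt\,w_j+O(\rho m),\qquad u'=w_j+mt'w_i+O(\rho m). \tag{4.13}$$

For $Y=G$ and for $Y=B$, both of which lie in $\mathcal S_F$, relations (4.4) and (4.12) give

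$$w_l^TYw_l=1+O(\rho),\qquad w_1^TYw_2=\langle Y,\nabla\sigma\rangle=O(\rho^{p-1}). \tag{4.14}$$

Equation (1.2) says that $d=\gamma_k^{-1}(B_ks_k+g_k)$ vanishes. By (3.1),

$$d=\lambda Bu'-Au+O(\rho^{3p}).$$

The definition of $w_l$ gives the exact relations

$$w_j^TAu=\sigma+mtS_{jj},\qquad w_i^TAu=S_{ii}+mt\sigma,\qquad(Au)_J=\rho mA_{JJ}\nu_J.$$

Together with (4.11)–(4.14), they yield

$$\begin{aligned}
w_j^Td&=\sigma\rho^{3/4}\big(\ell+O(\rho^{1/4})\big),\\
w_i^Td&=\bar\sigma m\big(t'-a-t+O(\rho^{1/4})\big),\\
A_{JJ}^{-1}d_J&=-\rho m\big(\nu_J+O(\rho^{1/4})\big).
\end{aligned} \tag{4.15}$$

The vector $d$ is zero exactly when the three left-hand sides are zero.

*Step 4: the defect in the matrix update.* Put

$$\Delta=\Delta(s_k,y_k,H_kg_{k+1},\phi_k),\qquad A^+=\mathrm{MD}(H_k+\Delta)^{-1}-G.$$

When $d=0$, equation (1.4) is equivalent to $A'=A^+$.

After division by $\gamma_k$, the three vector arguments of $\Delta$ are

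$$-u+O(\rho^p),\qquad-Gu+O(\rho^p),\qquad\lambda\big(u'+O(\rho m)\big).$$

For the third we used $HGu'=u'-HAu'$ and $Au'=O(\rho m)$. The term of (2.2) that contains $\phi_k$ is $O(\rho^{2p})$. As $\rho^{p+1}m=\rho^{2p-1/4}$, we obtain

$$\Delta=\lambda\left[\frac{u'u^T+uu'^T}{u^TGu}-\frac{u^TGu'}{(u^TGu)^2}uu^T\right]+O(\rho^{2p-1/4}).$$

In particular $H_k+\Delta\succ0$, so $A^+$ is defined. By (4.13) and (4.14), $u^TGu=1+O(\rho)$ and $u^TGu'=m(t+t'+O(\rho^{1/4}))$. Expanding the outer products gives

$$\Delta=X_0(w_1w_2^T+w_2w_1^T)+X_1w_1w_1^T+X_2w_2w_2^T+O(\rho^{2p-1/4}),$$

where

$$X_0=\lambda(1+O(\rho))=P(\xi)(1+O(\rho^{3/4})),\quad X_i=\bar\sigma m\big(t'-t+O(\rho^{1/4})\big),\quad X_j=\bar\sigma m\big(2t+O(\rho^{1/4})\big).$$

From (4.4), (4.12) and $w_l=e_l+O(\rho)$ it follows that

$$\Pi\Delta=2P(\xi)\nabla P(\xi)+X_1e_1e_1^T+X_2e_2e_2^T+O(\rho^{2p-1/4}),$$

and so $\Pi\Delta=O(\rho^pm)$.

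The map $B\mapsto\Pi(B^{-1})$ on $\mathcal S_F$ has the derivative $-\mathcal M$ at $G+A_\circ$. By the inverse function theorem and the uniqueness in (2.1), $A^+-A=-\mathcal M^{-1}\Pi\Delta+O(\rho\|\Pi\Delta\|)$. In view of (4.6),

$$A^+-A=-2P(\xi)\mathcal M^{-1}\nabla P(\xi)-X_1T_1-X_2T_2+O(\rho^{2p-1/4}).$$

Consequently,

$$\mathcal R(A^+-A)=-\operatorname{grad}h(\xi)+O(\rho^{2p-1/4}),\qquad S_{ll}(A^+)=S_{ll}(A)-X_l+O(\rho^{2p-1}).$$

We compare this with (4.8)–(4.11), noting that $i$ and $j$ exchange roles at the index $k+1$. The result is

$$\begin{aligned}
\mathcal R(A'-A^+)&=(\chi-\chi_k)\rho^{2p-1}\xi_*+\rho^{2p-1/2}\pi_k+O(\rho^{2p-1/4}),\\
S_{ii}(A')-S_{ii}(A^+)&=\bar\sigma m\big(b'+t'-a-t+O(\rho^{1/4})\big),\\
S_{jj}(A')-S_{jj}(A^+)&=\bar\sigma m\big(a'-b+2t+O(\rho^{1/4})\big).
\end{aligned} \tag{4.16}$$

By (4.7), $A'=A^+$ exactly when the three left-hand sides are zero.

*Step 5: the fixed point.* Let $\Gamma(a,t)=(-2t,a+t)$. Direct calculation gives $|\Gamma(a,t)|=\sqrt2\,|(a,t)|$.

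Set the expressions in (4.15) and (4.16) equal to zero. Split the first equation of (4.16) along $\xi_*$ and $\mathcal V'$, and divide all equations by their scale factors. Then subtract the second equation of (4.15) from the second equation of (4.16). This gives the equivalent system

$$\begin{gathered}
\chi_k=\chi+R_k^1,\qquad\pi_k=R_k^2,\qquad\ell_k=R_k^3,\qquad\nu_k=R_k^4,\qquad b_{k+1}=R_k^5,\\
(a_k,t_k)=\Gamma^{-1}(a_{k+1}-b_k,\ t_{k+1})+R_k^6\qquad(k\ge0).
\end{gathered} \tag{4.17}$$

Each remainder is a linear combination of normalized defects minus their displayed linear parts. It is therefore a continuous function on $\mathcal Z$, takes values in the space of the corresponding unknown, and is $O(\rho_k^{1/4})$ uniformly.

The right-hand sides of (4.17), supplemented by $b_0=0$, define a continuous map on $\mathcal Z$. Since $(1+\frac14)/\sqrt2<1$, this map takes $\mathcal Z$ into itself when $\rho_0$ is small. By Tychonoff's theorem [19], a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. At such a point all defects vanish, so $(x_k,H_k)$ is a nonterminating run of (1.2)–(1.4).

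Along this run $\chi_k\to\chi$, and hence $\rho_k^{2-2p}/k\to(2p-2)\chi$. Also $\|u_k\|_*\to1$, so $q_k/\rho_k^p\to|P(\xi_*)|>0$. This proves (4.3). Finally, $x_0=O(\rho_0^{3p})$ and $B_0=G+A_\circ+O(\rho_0)$. Choosing first $\tau$ and then $\rho_0$ small places $(x_0,H_0)$ in the given neighbourhood. □

For chordal graphs, which are the ones used in implementations of MCQN, Theorems 4.1 and 4.2 cover all cases.

**Corollary 4.3** *Suppose that the graph of $F$ is chordal, and let $p$ be the largest diameter of its connected components. Let Assumption 3.1 and (3.1) hold, and let $\{\phi_k\}$ be a bounded real sequence. For any sufficiently small neighbourhood $\mathcal U$ of $(x_*,H_*)$, the worst-case exponent*

$$\kappa=\inf_{(x_0,H_0)\in\mathcal U}\ \liminf_{k\to\infty}\frac{-\ln\|x_k-x_*\|}{k\ln k}$$

*of the method (1.2)–(1.4) satisfies*

$$\kappa=\infty\quad\text{if }p\le1,\qquad\qquad\frac12\le\kappa\le\frac12+\frac1{2(p-1)}\quad\text{if }p\ge2.$$

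*Proof* Theorem 4.1 covers $p\le1$, and Theorem 3.3 gives $\kappa\ge\frac12$.

Let $p\ge2$. By Rose, Tarjan and Lueker [16], the last vertex visited by a lexicographic breadth-first search of a connected chordal graph is simplicial, whatever the starting vertex. As in any breadth-first search, this vertex is farthest from the start. Search once from an endpoint of a diameter of length $p$, and search again from the vertex so obtained. This gives two simplicial vertices at distance $p$. For the run in Theorem 4.2, relation (4.3) gives $-\ln\|x_k-x_*\|=\frac p{2p-2}k\ln k+O(k)$. □

A band pattern of half-bandwidth $w\geq1$ has $p=\lceil(n-1)/w\rceil$. For the tridiagonal quadratic problem TRIDIA with $n=1000$, one of the test problems in [6], Corollary 4.3 gives $0.5\le\kappa<0.50051$.

## 5 Conclusions and Discussions

For unit steps and good starting data, MCQN converges Q-superlinearly under condition (3.2). This range includes the fixed values $\phi_k>1$ favoured by the experiments in [6]. The bound (3.13) is sharp up to its absolute constant when the dimension may grow with $k$. For a fixed problem with a Lipschitz continuous Hessian, prescribed bounded parameters and a chordal pattern that is not block diagonal, the worst local error is $\exp(-\Theta(k\ln k))$. In this setting no R-order above one can be guaranteed, even on a quadratic function. The slow runs come from specially chosen starting data, and we make no claim about typical runs.

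Several constants remain undetermined. Corollary 4.3 leaves a gap of $1/(2p-2)$ in the exponent $\kappa$. The best factor in (3.2) lies between $\frac1{20}$ and $1$. We do not claim that the power $1+1/n$ in Theorem 4.1 is optimal.

All our results are local. For uniformly convex functions of two variables, the global behaviour of MCQN is analysed in [5]. With the full pattern, MCQN is the ordinary quasi-Newton method, whose line search theory is described in [12]. In that case DFP with Wolfe steps can fail on a uniformly convex $C^2$ function [11]. A global version of Theorem 3.3 would therefore need further restrictions on the parameters, the line search or the smoothness of $f$.
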